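\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{clm}[thm]{Claim}
\numberwithin{equation}{section}

\newcommand{\bbA}{\mathbb A}
\newcommand{\bbG}{\mathbb G}
\newcommand{\bbH}{\mathbb H}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbQ}{\mathbb Q}
\newcommand{\bbS}{\mathbb S}
\newcommand{\bbZ}{\mathbb Z}
\newcommand{\calF}{\mathcal F}
\newcommand{\ra}{\rightarrow}
\newcommand{\vep}{\varepsilon}

\begin{document}

\title[A counter-example to the revised algorithm]{A counter-example to the revised algorithm of Feder, Kinne, Murali and Rafiey}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In 2020, Feder, Kinne, Murali and Rafiey proposed a digraph homomorphism
algorithm designed to overcome Willard's counter-example to its predecessor.
I give a solvable instance which the new algorithm, with its Mal'tsev subroutine
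taken to be exact, rejects for every choice of weak near unanimity polymorphism
and every order of deletions. With the same target digraph, I extend Willard's
result to all weak near unanimity polymorphisms and to levels of local
consistency linear in the size of the instance.
\end{abstract}

\maketitle

\section{The Feder-Kinne-Murali-Rafiey algorithm}

In 2017, Feder, Kinne and Rafiey \cite{fkr} announced a combinatorial algorithm
for deciding whether $\bbG\ra\bbH$, where $\bbH$ is a fixed digraph with a weak
near unanimity (WNU) polymorphism $\phi$. This means that $\phi$ is idempotent, has
arity at least 3, and satisfies
\[
\phi(a,b,\ldots,b)=\phi(b,a,b,\ldots,b)=\cdots=\phi(b,\ldots,b,a).
\]
I write $b\circ a$ for the common value. The algorithm keeps a list $L(x)$ of
candidate images for each $x\in V(\bbG)$. Call $a\in L(x)$ a \emph{violation} if
$b\circ a\ne a$ for some $b\in L(x)$. The plan was to discard violations until one
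reaches the \emph{Mal'tsev case}, in which every list is nonempty, closed under
$\phi$, and free of violations. That case can be solved by the method of
Bulatov and Dalmau \cite{bd}.

Willard \cite[Claim~1.1]{willard} refuted this plan. He found $\bbH$, $\bbG$ and one
3-ary $\phi$ such that there is a unique homomorphism $h:\bbG\ra\bbH$ and, after
$(2,3)$-consistency is enforced, each list $L(x)$ contains exactly one
violation, namely $h(x)$. The claim of \cite{fkr} was retracted. The
problem itself is solvable in polynomial time, by the dichotomy theorem of Bulatov
\cite{bulatov} and Zhuk \cite{zhuk}.

In 2020, Feder, Kinne, Murali and Rafiey \cite{fkmr} presented a revised
algorithm as a simpler proof of the dichotomy theorem. It splits the lists into
components, solves certain subinstances recursively, and then discards
pairs of values instead of single values. They explain in
\cite[\S3.1]{fkmr} how it copes with Willard's examples, and I know of no
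earlier counter-example to it.

Some terminology is needed to describe the algorithm. Besides the unary lists, there are
binary lists $L(u,v)\subseteq L(u)\times L(v)$, where $L(v,u)$ is always the
converse of $L(u,v)$ and $L(v,v)$ is the diagonal of $L(v)$. A partial map $g$
\emph{respects} $L$ if $(g(u),g(v))\in L(u,v)$ for all $u,v$ in its domain. A
\emph{$k$-strategy} is a nonempty set of partial homomorphisms from $\bbG$ to
$\bbH$, with domains of size at most $k$, which is closed under restriction and in which
every member with a domain of size less than $k$ can be extended to any given vertex.
To \emph{enforce $k$-consistency} is to replace the lists by the unary and
binary projections of the largest $k$-strategy whose members respect them, or by
empty lists if there is no such strategy. For $k=3$ this is $(2,3)$-consistency. For every
$k\geq3$ the resulting lists are \emph{$3$-consistent}: pairs listed at an arc are
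arcs, and for all $(a,b)\in L(u,v)$ and all $w$ there is $d$ with
$(a,d)\in L(u,w)$ and $(b,d)\in L(v,w)$.

A \emph{fork} is a tuple $(u,a,b;z,d)$ with $a\ne b$ and
$(a,d),(b,d)\in L(u,z)$. The algorithm performs two operations on forks.

\medskip\noindent
\textbf{Test} (\textsc{Sym-Diff} in \cite{fkmr}). Put
$L_1(v)=\{a':(d,a')\in L(z,v)\}$ for every $v$, and restrict the binary lists
accordingly. Let $U$ be the set of vertices $v$ for which no $a'$ satisfies both
$(a,a')\in L_1(u,v)$ and $(b,a')\in L_1(u,v)$. Put
$L'(v)=\{a':(a,a')\in L_1(u,v)\}$, with binary lists inherited from $L_1$. The
test \emph{passes} if some homomorphism from the induced subdigraph $\bbG[U]$ to
$\bbH$ respects $L'$. If it fails, $(a,d)$ is removed from $L(u,z)$.

\medskip\noindent
\textbf{Deletion} (\textsc{Bi-Clique-Instances} in \cite{fkmr}). This is available
when $b\circ a\ne a$, and it removes $(a,d)$ from $L(u,z)$.

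\medskip
One can also read \cite{fkmr} as enforcing 3-consistency on $L_1$ before $U$ is
formed. I allow both readings. Under the second one, the test fails if $a$
disappears from $L_1(u)$, and it is abandoned if $b$ disappears but $a$ does not.

The algorithm \cite[Algorithms~1 and~2]{fkmr} starts from full lists and
proceeds as follows.
\begin{enumerate}
\item[(A)] Enforce 3-consistency.
\item[(B)] If all lists are singletons, return the map they define. Treat
separately the components of $\bbG\times_L\bbH$, the subdigraph of
$\bbG\times\bbH$ induced on the pairs $(v,a)$ with $a\in L(v)$. If there are no
violations, go to (E).
\item[(C)] Test every fork, using a recursive call to obtain the answer. If a test
with $U=V(\bbG)$ passes, return the homomorphism found.
\item[(D)] While a deletion is available, perform one and enforce 3-consistency.
\item[(E)] Reject if a list is empty. Otherwise return the answer of a subroutine for
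the Mal'tsev case.
\end{enumerate}
I take the subroutine in (E) to be \emph{exact}: it finds a homomorphism within
the lists it receives if there is one, and rejects otherwise. This is its
specification in the Mal'tsev case, and the convention makes the algorithm well
defined should a recursive call hand it any other lists.

The obvious ways to strengthen the algorithm are to raise the level of consistency
and to repeat the tests between deletions. To cover these, define a
\emph{$k$-run} to start from full lists, enforce $k$-consistency, and then
perform any finite sequence of deletions and correctly answered tests, enforcing
$k$-consistency after each. A $k$-run is \emph{complete} if no deletion is
available at its end.

\begin{thm}\label{main}
There exist a finite core balanced digraph $\bbH$ having a $3$-ary WNU
polymorphism, and a constant $C$, with the following property. For every $k\ge3$
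there are connected digraphs $\bbG_1$ and $\bbG_2$, each with at most $Ck$ vertices,
such that for every WNU polymorphism $\phi$ of $\bbH$, of any arity:
\begin{enumerate}
\item There is exactly one homomorphism $h:\bbG_1\ra\bbH$. After $k$-consistency
is enforced, each list $L(x)$ contains exactly one violation, namely $h(x)$.
\item $\bbG_2\ra\bbH$, but every complete $k$-run on $\bbG_2$ ends in the Mal'tsev
case with no homomorphism lying in $\prod_xL(x)$. The digraph
$\bbG_2\times_L\bbH$ is connected after each step of the run.
\item The algorithm \textup{(A)--(E)}, with an exact subroutine in \textup{(E)},
rejects $\bbG_2$, in whatever order it chooses the forks.
\end{enumerate}
\end{thm}

Part (1) contains Willard's result, and shows that the 2017 rule cannot be rescued
by a better choice of $\phi$ or by more local consistency. Parts (2) and (3) refute the
2020 algorithm together with the strengthenings just mentioned. The size bound
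is optimal for (1) and (2) up to the value of $C$, since for
$k\ge|V(\bbG)|$ every value that survives $k$-consistency belongs to a
homomorphism respecting the lists.

Section~\ref{sec-proof} proves Theorem~\ref{main}, and
Section~\ref{sec-disc} discusses its scope. In Section~\ref{sec-further} I give one
more instance, on which a suitable order of deletions loses all solutions at the
first moment that any unary list shrinks.

\section{Proof of Theorem~\ref{main}}\label{sec-proof}

\subsection{High-level description and the template}

The instances encode systems of linear equations over $\bbZ_2$. In $\bbG_2$ the
equations force a certain sum of three variables to be 0, but this cannot be seen
locally. An extra variable $y$ records the sum: it lies in $\{\alpha,\beta\}$ if the
sum is 0 and in $\{0,1\}$ if the sum is 1. The template ensures that the spurious
value 0 makes $\alpha$ a violation and the spurious value 1 makes $\beta$ a
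violation, while 0 and 1 are never violations. The tests examine too little of
the instance to expose the spurious values, so both genuine values are lost.

Let $Z=\{0,1\}$, identified with $\bbZ_2$, and put
\[
M=\{\alpha,\beta\},\qquad B=Z\cup M,\qquad A=B\cup\{2\}.
\]
Let $\pi:B\ra Z$ be 1 on $Z$ and 0 on $M$. Define
\begin{align*}
T&=\{(a_1,a_2,a_3,b)\in Z^3\times B: a_1+a_2+a_3=\pi(b)\},\\
N_0&=(M\cup\{0\})^2\setminus\{(\alpha,\alpha)\},\\
N_1&=(M\cup\{1\})^2\setminus\{(\beta,\beta)\},\\
S&=T\times N_0\times N_1\times\{(0,1,\alpha,\beta)\}\subseteq B^{12},\\
D&=\{(a,b,d)\in A^3: d=2\text{ if and only if }a=b=2\},\\
R&=(S\cup\{\mathbf 2\})\times D\times\{(0,2)\}\subseteq A^{17},
\end{align*}
where $\mathbf 2=(2,\ldots,2)\in A^{12}$. The template is
$\bbA=\langle A,R\rangle$.

\begin{clm}\label{clm-template}
$\bbA$ is core and has a $3$-ary WNU polymorphism.
\end{clm}

\begin{proof}
The last two coordinates of $R$ show that an endomorphism fixes 0 and 2. Since
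every tuple of $S$ has ninth coordinate 0, the endomorphism maps $S$ into $S$.
Coordinates 9--12 then show that it is the identity.

Define a symmetric idempotent operation $f:B^3\ra B$ by the number of
arguments lying in $Z$. If there are three, $f$ returns their sum. If there are two, $f$ returns
$\beta$ when both are 0, and $\alpha$ otherwise. If there is one, $f$ returns that
argument. If there are none, $f$ returns the majority value. In each case
$\pi(f(a,b,d))=\pi(a)+\pi(b)+\pi(d)$, so $f$ preserves $T$. The set $M\cup\{0\}$ is
closed under $f$, and on this set $f$ returns $\alpha$ only if at least two arguments are
$\alpha$. Hence $f$ preserves $N_0$. In the same way it preserves $N_1$, and
therefore $S$.

Extend $f$ to $A$ as follows. Put $f(2,2,2)=2$. If some but not all arguments are 2,
return the unique argument in $B$ which immediately follows a 2 in the cyclic order.
The extension is cyclic and idempotent, hence a WNU. It preserves $S\cup\{\mathbf2\}$,
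because it returns one of three such tuples whenever $\mathbf 2$ is among them.
It preserves $D$, because it returns 2 exactly on $(2,2,2)$. So it preserves $R$.
\end{proof}

\begin{clm}\label{clm-wnu}
Every WNU polymorphism $\psi$ of $\bbA$ preserves $Z$, and its operation $\circ$
satisfies:
\begin{enumerate}
\item $b\circ2\ne2$ and $2\circ b=b$ for all $b\in B$;
\item $b\circ a=a$ for all $a\in Z$ and $b\in B$;
\item $0\circ\alpha\ne\alpha$, $\beta\circ\alpha\ne\alpha$,
$1\circ\beta\ne\beta$ and $\alpha\circ\beta\ne\beta$.
\end{enumerate}
\end{clm}

\begin{proof}
Let $\psi$ have arity $m$. It preserves the projections $S\cup\{\mathbf2\}$ and $D$ of $R$.
For $\mathbf a\in A^m$ put $I(\mathbf a)=\{i:a_i=2\}$. If
$I(\mathbf d)=I(\mathbf a)\cap I(\mathbf b)$, then preservation of $D$ gives
\[
\psi(\mathbf d)=2\iff\psi(\mathbf a)=\psi(\mathbf b)=2.
\]
So whether $\psi(\mathbf a)=2$ depends only on $I(\mathbf a)$, and the sets for
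which it holds are closed under intersections and supersets. By idempotence, they
are the supersets of some nonempty set $I_0$. Now $\psi(2,\ldots,2,0,2,\ldots,2)\ne2$
exactly when the position of the 0 is in $I_0$. The WNU identities therefore give
$I_0=\{1,\ldots,m\}$.

It follows that $b\circ2$ and $2\circ b$ lie in $B$ for $b\in B$. Hence
$\mathbf2\circ\lambda\in S$ for $\lambda\in S$, and coordinates 9--12 give
$2\circ b=b$. This proves (1). It also follows that $\psi$ preserves $S$, and so preserves
its projections $T$, $N_0$, $N_1$, $Z$, $M\cup\{0\}$ and $M\cup\{1\}$.

Applying $\psi$ to tuples of $T$ that end in $\alpha$ shows that $\psi$ is linear on
$Z$. Its coefficients are equal by the WNU identities and sum to 1 by
idempotence. So they all equal 1 and $m$ is odd, which proves (2) for $b\in Z$.
Let $a\in Z$ and $b\in M$. The tuples $(0,0,0,b)$ and $(1,0,0,a)$ of $T$ give
$\pi(b\circ a)=0\circ1=1$. Thus $b\circ a\in Z\cap(M\cup\{a\})=\{a\}$.

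Finally let $b\in\{0,\beta\}$. Applying $\psi$ to
$(\alpha,b),(b,\alpha),(b,b),\ldots,(b,b)\in N_0$ gives
$(b\circ\alpha,b\circ\alpha)\in N_0$, so $b\circ\alpha\ne\alpha$. The other half
of (3) follows from $N_1$ in the same way.
\end{proof}

\subsection{Additional remarks}

The adjoined element 2, the cyclic extension of $f$ to it, and the use of \cite{bdjn}
to obtain digraphs all follow Willard \cite{willard}. His equations are a Tseitin system
\cite{tseitin} on the complete graph with four vertices. Placing such a system on an
expander goes back to Urquhart \cite{urquhart}. The good assignments of
Section~\ref{sec-local} are essentially the robustly consistent assignments of
Berkholz and Grohe \cite{bg}; see also \cite[\S4]{lp}. A vertex with only one possible image
is used to obtain connectedness in \cite[\S1.1]{fkmr}. What is added here is a template that
controls all WNU polymorphisms at once, the use of the pair $\alpha,\beta$, and the
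analysis of the tests.

\subsection{The digraph $\bbH$}

I use the construction of Bul\'in, Deli\'c, Jackson and Niven
\cite[\S3]{bdjn}. For $I\subseteq\{1,\ldots,17\}$, let $\bbQ_I$ be the oriented path
consisting of a forward arc, then 17 segments, then a forward arc. The $i$th segment
is a forward arc if $i\in I$, and is the zigzag
$\bullet{\ra}\bullet{\leftarrow}\bullet{\ra}\bullet$ otherwise. Write $\bbQ_i$ for
$\bbQ_{\{i\}}$. To form $\bbH$, start with the vertex set $A\cup R$, and join each $a\in A$ to each
$\lambda\in R$ by a new copy $\bbP_{a,\lambda}$ of $\bbQ_{\{i:\lambda[i]=a\}}$. Then
$\bbH$ is balanced, with $A$ as its level 0 and $R$ as its level 19.

Three facts from \cite{bdjn} are needed.
\begin{itemize}
\item There is a homomorphism $\bbQ_I\ra\bbQ_J$ if and only if $I\subseteq J$, and it is then
unique (Observation~3.1).
\item $\bbH$ is core if $\bbA$ is core (Corollary~4.2).
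\item If $\bbA$ and the zigzag both have a 3-ary WNU polymorphism, then so does
$\bbH$ (a special case of Theorem~5.1).
\end{itemize}
On the zigzag, the minimum of three vertices in the order of the path is such a polymorphism.
So by Claim~\ref{clm-template}, $\bbH$ is core and has a 3-ary WNU polymorphism.

From now on $\phi$ is an arbitrary WNU polymorphism of $\bbH$. For $\lambda\in R$,
let $h_{i,\lambda}$ be the homomorphism $\bbQ_i\ra\bbP_{\lambda[i],\lambda}$.

\begin{clm}\label{clm-path}
Every homomorphism $\bbQ_i\ra\bbH$ is of the form $h_{i,\lambda}$. The operation $\phi$
preserves $A$ and $R$, acts coordinatewise on $R$, and satisfies
\[
\phi(h_{i,\lambda_1}(v),\ldots,h_{i,\lambda_m}(v))
=h_{i,\phi(\lambda_1,\ldots,\lambda_m)}(v)\qquad(v\in V(\bbQ_i)).
\]
In particular, Claim~\ref{clm-wnu} applies to $\phi|_A$.
\end{clm}

\begin{proof}
Both $\bbQ_i$ and $\bbH$ have height 19, so a homomorphism preserves levels. The interior of
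$\bbQ_i$ is connected and avoids levels 0 and 19, so the image lies in a single
$\bbP_{a,\lambda}$. The first fact above now gives the first assertion. The
left side of the displayed equation defines a homomorphism $\bbQ_i\ra\bbH$ which sends the top
vertex to $\mu=\phi(\lambda_1,\ldots,\lambda_m)$. Hence $\mu\in R$ and the equation
holds. At the bottom vertex it reads $\phi(\lambda_1[i],\ldots,\lambda_m[i])=\mu[i]$.
Since coordinate 13 of $R$ takes every value in $A$, $\phi$ preserves $A$.
\end{proof}

\subsection{The instances}\label{sec-inst}

For a set $W$ of vertices of an undirected graph, let $\delta(W)$ be the set of edges
with exactly one end in $W$, and $E(W)$ the set of edges with at least one end in $W$.
There is a constant $\vep\in(0,1)$ such that for every sufficiently large even $n$, some
3-connected cubic graph $\Gamma$ on $n$ vertices satisfies
\begin{equation}\label{eq-exp}
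|\delta(W)|\ge\vep|W|\quad\text{whenever }|W|\le n/2.
\end{equation}
Indeed, with probability tending to 1 a random cubic graph is 3-connected
\cite{wormald} and satisfies \eqref{eq-exp} \cite{bollobas}. Put
\[
r=\lceil9/\vep\rceil+1,\qquad K=\lfloor\vep n/12\rfloor,
\]
and choose such a $\Gamma$ with $K\ge\max(k,6\cdot2^r)$ and $n=O(k)$. Fix distinct
vertices $p_0,p_1$ of $\Gamma$.

Take a variable $x_e$ for each edge $e$ of $\Gamma$ and a variable $c_b$ for each
$b\in B$. To a vertex $p$ of $\Gamma$ with edges $e,e',e''$, assign the \emph{scope}
\[
(x_e,x_{e'},x_{e''},c_\alpha;\ c_0,c_0;\ c_1,c_1;\ c_0,c_1,c_\alpha,c_\beta;\ c_0,c_0,c_0).
\]
The instances are obtained by making the following changes. The third instance
is for use in Section~\ref{sec-further}.
\begin{itemize}
\item For $\bbG_1$, replace the fourth entry of the scope of $p_0$ by $c_1$.
\item For $\bbG_2$, replace the fourth entry of the scope of $p_0$ by a new variable $y$,
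and append $c_0$ to every scope as a sixteenth entry.
\item For $\bbG_3$, do the same as for $\bbG_2$, and also replace the fifth and seventh
entries of the scope of $p_1$ by a single new variable $y'$.
\end{itemize}
The \emph{gadget} $\bbS_p$ consists of the variables in the scope of $p$, a new
vertex $t_p$, and, for each position $i$ of the scope, a new copy of $\bbQ_i$ from the
$i$th entry to $t_p$. In each case the instance $\bbG$ is the union of the gadgets. It has
$O(k)$ vertices, and it is connected because every gadget contains $c_0$. For
$P\subseteq V(\Gamma)$, the union $\bbS_P$ of the gadgets $\bbS_p$ with $p\in P$
is an induced subdigraph of $\bbG$.

Let $\Lambda_p$ be the set of $\lambda\in R$ such that $\lambda[i]=\lambda[j]$ whenever
the scope of $p$ has the same variable in positions $i$ and $j$. By Claim~\ref{clm-path},
evaluation at $t_p$ is a bijection from the homomorphisms $\bbS_p\ra\bbH$ to
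$\Lambda_p$. Write $\sigma_{p,v}(\lambda)$ for the value at $v$ of the homomorphism
corresponding to $\lambda$. Claim~\ref{clm-path} also shows that $\Lambda_p$ is closed
under $\phi$ and that $\sigma_{p,v}$ commutes with $\phi$. If $v$ is a variable, then
$\sigma_{p,v}$ is a coordinate projection. Otherwise $\sigma_{p,v}$ is injective, since
$\sigma_{p,v}(\lambda)$ is then a vertex of some $\bbP_{a,\lambda}$ other than $a$.

A \emph{setting} is an assignment $\omega$ to the variables other than the $x_e$, in which
$\omega(c_b)=b$ for all $b\in B$, and $\omega(y)\in B$ and $\omega(y')\in M$ when these
variables exist. Let $\chi_\omega(p)$ be $\pi$ of the value that $\omega$ gives to the
fourth entry of the scope of $p$. Thus $\chi_\omega(p)=0$ for $p\ne p_0$. The
\emph{$\omega$-equation at $p$} is
\[
\sum_{e\ni p}x_e=\chi_\omega(p).
\]
Each of its four solutions in $Z$, together with $\omega$, determines a member of
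$\Lambda_p$. Let $\Lambda_p^\omega$ be the set of these four tuples.

By the definition of $S$, a member of $\Lambda_p$ that begins with a tuple of $S$ lies in
some $\Lambda_p^\omega$. For $\bbG_2$ and $\bbG_3$ this accounts for all of $\Lambda_p$,
because $\lambda[9]=\lambda[16]=0$. For $\bbG_1$ there is one further member,
$\tau=(2,\ldots,2,0,2)$.

\begin{clm}\label{clm-hom}
There is exactly one homomorphism $h:\bbG_1\ra\bbH$, and $h(t_p)=\tau$ for all $p$.
Each of $\bbG_2$ and $\bbG_3$ has a homomorphism to $\bbH$, and every such
homomorphism sends $y$ into $M$.
\end{clm}

\begin{proof}
A homomorphism that does not send $c_0$ to 2 amounts to a setting $\omega$ and a common
solution of the $\omega$-equations. Adding all these equations gives
$0=\chi_\omega(p_0)$. Conversely, if $\chi_\omega(p_0)=0$ then the zero assignment solves them.
For $\bbG_2$ and $\bbG_3$ the condition says that $\omega(y)\in M$. For $\bbG_1$ it is
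false, so $c_0$ must be sent to 2 and each $t_p$ to $\tau$. This does define a
homomorphism, in which every variable is sent to 2.
\end{proof}

\subsection{Local solutions}\label{sec-local}

Let $\omega$ be a setting and $P\subseteq V(\Gamma)$. Call $s:E(P)\ra Z$
\emph{$\omega$-good} if
\begin{equation}\label{eq-good}
\sum_{e\in\delta(W)}s(e)=\sum_{p\in W}\chi_\omega(p)
\end{equation}
for every $W$ with $|W|\le n/2$ and $\delta(W)\subseteq E(P)$. The empty assignment is
good, and goodness is inherited when $P$ is replaced by a subset. A good assignment satisfies the
$\omega$-equations at the vertices of $P$, so it determines a homomorphism
$g_{\omega,s}:\bbS_P\ra\bbH$.

\begin{clm}\label{clm-good}
Let $\omega$ be a setting.
\begin{enumerate}
\item If $P\subseteq P'$ and $|P'|\le K$, then every $\omega$-good assignment on $E(P)$
extends to one on $E(P')$.
\item Suppose that $|P|\le2$, or that $P=\{p,q,w\}$ with $w$ at distance more than $r$
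from $p$. Then every assignment on $E(P)$ satisfying the $\omega$-equations at the
vertices of $P$ is $\omega$-good.
\end{enumerate}
\end{clm}

\begin{proof}
(1) Consider the sets $W$ with $|W|\le n/2$ and $\delta(W)\subseteq E(P')$. By
\eqref{eq-exp} they have size at most $3K/\vep\le n/4$, so they form a vector
space under symmetric difference. The map $\delta$ is linear on this space, and is
injective there because $\Gamma$ is connected. Hence
$\delta(W)\mapsto\sum_{p\in W}\chi_\omega(p)$ is a linear functional on a subspace of
$\bbZ_2^{E(P')}$. An assignment on $E(P)$ defines a linear functional on the subspace
$\bbZ_2^{E(P)}$, and it is good exactly when the two functionals agree on the
intersection of their domains. In that case they have a common linear extension to
$\bbZ_2^{E(P')}$, which is the required assignment.

(2) First, $\Gamma-P$ is connected. For $|P|\le2$ this follows from 3-connectedness. Suppose
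$|P|=3$ and $\Gamma-P$ is disconnected. A smallest component $X$ has
$|\delta(X)|\le9$, so $|X|\le9/\vep$. By 3-connectedness each of $p,q,w$ has a neighbour
in $X$. So the distance from $p$ to $w$ is at most $|X|+1\le r$, a contradiction.

Consequently a set $W$ with $\delta(W)\subseteq E(P)$ contains all or none of the
vertices outside $P$. If $|W|\le n/2$ then $W\subseteq P$, and \eqref{eq-good} is the sum of the
equations at the vertices of $W$.
\end{proof}

Let $\calF_\omega$ consist of all restrictions to at most $K$ vertices of the maps
$g_{\omega,s}$, where $|P|\le K$ and $s$ is $\omega$-good on $E(P)$. This is a $K$-strategy.
Indeed, given a member with $j<K$ vertices in its domain, we can shrink $P$ to at most $j$
vertices whose gadgets cover the domain, add one whose gadget contains the new vertex, and
apply Claim~\ref{clm-good}(1).

Call $\omega$ \emph{alive} if every member of $\calF_\omega$ respects the current lists.
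Initially all settings are alive. Since $k\le K$, enforcing $k$-consistency keeps a live
setting alive. Removing $(a,d)$ from $L(u,z)$ also keeps $\omega$ alive, unless the map
$\{u\mapsto a,z\mapsto d\}$ belongs to $\calF_\omega$.

\subsection{The unary lists and $\phi$}

\begin{clm}\label{clm-lists}
Let $L$ be $3$-consistent and $v\in V(\bbS_p)$.
\begin{enumerate}
\item If $(\lambda,a)\in L(t_p,v)$, then $\lambda\in\Lambda_p$ and
$a=\sigma_{p,v}(\lambda)$. Hence $L(v)\subseteq\sigma_{p,v}(\Lambda_p)$.
\item If $\omega$ is alive, then $L(v)\supseteq\sigma_{p,v}(\Lambda_p^\omega)$.
\end{enumerate}
\end{clm}

\begin{proof}
Take a copy of $\bbQ_i$ in $\bbS_p$ containing $v$. Start from $v\mapsto a$ and move along
the copy in both directions. At each new vertex, 3-consistency provides a value compatible with
the preceding value and with $t_p\mapsto\lambda$. The result is a homomorphism
$\bbQ_i\ra\bbH$ with top value $\lambda$, which must be $h_{i,\lambda}$. In particular, if
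$v$ is a variable occurring in positions $i$ and $j$, then $\lambda[i]=a=\lambda[j]$.
Since $\lambda$ is compatible with some value of each variable, $\lambda\in\Lambda_p$, and (1)
follows. Item (2) follows from Claim~\ref{clm-good}(2) with $P=\{p\}$.
\end{proof}

Two members of $\Lambda_p^\omega$ can differ only in their first three coordinates, and
these lie in $Z$. So Claim~\ref{clm-wnu}(2) and idempotence give
\begin{equation}\label{eq-min}
\mu\circ\lambda=\lambda\quad\text{for all }\lambda,\mu\in\Lambda_p^\omega.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{main}\textup{(1)}]
Let $\omega$ be the unique setting for $\bbG_1$, and let $v\in V(\bbS_p)$. Both $\calF_\omega$ and
$h$ survive $k$-consistency, so Claim~\ref{clm-lists} gives
$L(v)=\sigma_{p,v}(\Lambda_p^\omega\cup\{\tau\})$. Let $\lambda\in\Lambda_p^\omega$. By
Claim~\ref{clm-wnu}(1), $\tau\circ\lambda=\lambda$. Together with \eqref{eq-min}, this shows that
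$\sigma_{p,v}(\lambda)$ is not a violation. On the other hand, none of the first 15
coordinates of $\lambda\circ\tau$ is 2. Thus, whether or not $v$ is a variable,
\[
\sigma_{p,v}(\lambda)\circ h(v)=\sigma_{p,v}(\lambda\circ\tau)\ne\sigma_{p,v}(\tau)=h(v).
\]
So $h(v)$ is a violation, and it is the only one.
\end{proof}

\subsection{The binary lists and the tests}

\begin{clm}\label{clm-test}
Let $\bbG$ be $\bbG_2$ or $\bbG_3$, let $L$ be $3$-consistent, and let
$(u,a,b;z,d)$ be a fork. Suppose that $\{u\mapsto a,z\mapsto d\}\in\calF_\omega$ for a
live setting $\omega$. Then $a\in L_1(u)$. If the test is not abandoned, then
$U\cup\{z\}\ne V(\bbG)$, and some $g_{\omega,s}$ restricts to a homomorphism on
$U\cup\{z\}$ which respects $L'$. In particular, a live setting stays alive under every
correctly answered test.
\end{clm}

\begin{proof}
Choose $p,q$ with $u\in V(\bbS_p)$ and $z\in V(\bbS_q)$, and an $\omega$-good $s_0$ on
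$E(\{p,q\})$, such that $g_{\omega,s_0}$ sends $u$ to $a$ and $z$ to $d$. Let $\calF'$
consist of the maps $g$ on at most three vertices such that
$g\cup\{z\mapsto d\}\in\calF_\omega$. Since $K\ge4$, this is a 3-strategy. Its members
respect $L_1$ as first defined, and therefore also after 3-consistency is enforced on $L_1$.
In particular $a\in L_1(u)$.

Assume that the test is not abandoned. Then for every $v$ there is some $a'$ with
$(b,a')\in L_1(u,v)$. This follows from 3-consistency of $L$ under the first reading of the
test, and from 3-consistency of $L_1$ under the second.

Let $P$ consist of $p_0$, $p_1$, and all vertices within distance $r$ of $p$ or $q$. A ball
of radius $r$ in $\Gamma$ has at most $3\cdot2^r-2$ vertices, so $|P|\le K<n$. Let
$w\notin P$ and $v\in V(\bbS_w)$. Neither $y$ nor $y'$ is in the scope of $w$, so
$\Lambda_w=\Lambda_w^\omega$. The edges at $w$ do not belong to $E(\{p,q\})$. Hence any
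$\lambda\in\Lambda_w$ combines with $s_0$ to give an assignment on $E(\{p,q,w\})$,
which is $\omega$-good by Claim~\ref{clm-good}(2). It follows that
$\{u\mapsto a,v\mapsto\sigma_{w,v}(\lambda)\}\in\calF'$. By Claim~\ref{clm-lists}(1), we get
$(a,a')\in L_1(u,v)$ for \emph{every} $a'\in L(v)$. Since $(b,a')\in L_1(u,v)$ for one of
these values, $v\notin U$.

Thus $U\cup\{z\}\subseteq V(\bbS_P)\ne V(\bbG)$. Extend $s_0$ to an $\omega$-good
assignment $s$ on $E(P)$. Every restriction of $g_{\omega,s}$ to at most two vertices lies in
$\calF'$. So $g_{\omega,s}$ respects $L_1$, and as it sends $u$ to $a$, it respects $L'$.
\end{proof}

For $\bbG_2$, let $\omega_0$ and $\omega_1$ be the settings which send $y$ to 0 and 1
respectively, and put $\Lambda_p^*=\Lambda_p^{\omega_0}\cup\Lambda_p^{\omega_1}$. This is
$\Lambda_p$ if $p\ne p_0$, and is $\{\lambda\in\Lambda_p:\lambda[4]\in Z\}$ if $p=p_0$. In
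both cases it is closed under $\phi$. If $\lambda\in\Lambda_p^*$ and $\mu\in\Lambda_p$, then
$\lambda[i]\in Z$ at every coordinate $i$ where the two tuples differ. By
Claim~\ref{clm-wnu}(2),
\begin{equation}\label{eq-safe}
\mu\circ\lambda=\lambda\quad\text{for all }\lambda\in\Lambda_p^*\text{ and }\mu\in\Lambda_p.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{main}\textup{(2)}]
Consider a $k$-run on $\bbG_2$. By \eqref{eq-safe} and Claim~\ref{clm-lists}(1), no member of
$\calF_{\omega_0}$ or $\calF_{\omega_1}$ ever takes a violation as a value. Hence deletions keep
$\omega_0$ and $\omega_1$ alive. So do tests, by Claim~\ref{clm-test}. Thus
$Z\subseteq L(y)\subseteq B$ and $L(c_0)=\{0\}$ throughout the run. By consistency, a path from
$v$ to $c_0$ in $\bbG_2$ lifts to a path in $\bbG_2\times_L\bbH$ from any given $(v,a)$ to
$(c_0,0)$. So that digraph is connected.

Now suppose the run is complete. If $\alpha$ were still in $L(y)$, then
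$(y,\alpha,0;c_0,0)$ would be a fork with $0\circ\alpha\ne\alpha$, and a deletion would be
available. The fork $(y,\beta,1;c_0,0)$ rules out $\beta$ in the same way. Hence $L(y)=Z$,
and by Claim~\ref{clm-hom} no homomorphism lies in $\prod_xL(x)$. Finally,
Claim~\ref{clm-lists} gives first $L(t_p)=\Lambda_p^*$ and then
$L(v)=\sigma_{p,v}(\Lambda_p^*)$ for all $v\in V(\bbS_p)$. These lists are nonempty and
closed under $\phi$, and by \eqref{eq-safe} they contain no violations.
\end{proof}

\subsection{The recursive calls}

Part (3) needs a further argument, because step (C) obtains its answers from the very
algorithm that is being refuted. Say that a homomorphism is \emph{protected} if it respects the
lists and takes no violation as a value. Shrinking lists creates no new violations.

\begin{clm}\label{clm-rec}
If the algorithm is called on a digraph and lists which admit a protected homomorphism $g$,
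then it returns a homomorphism.
\end{clm}

\begin{proof}
Use induction on $\sum_v|L(v)|$. Enforcing consistency removes no pair of values of $g$. If
step (B) splits the problem, then the restriction of $g$ to each component of the digraph
lies in one of the smaller pieces, and induction applies. In step (C), a pair of values of $g$ can
be removed only by a test with $(a,d)=(g(u),g(z))$. For such a test $g|_U$ is protected with
respect to $L'$, and the subinstance is smaller because $b\notin L'(u)$. By induction the test is
reported as passed. A deletion in step (D) has a violation as its value $a$, so it does not affect
$g$. Hence, unless a homomorphism has been returned already, $g$ still respects the lists in
step (E), and the subroutine finds a homomorphism.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}\textup{(3)}]
Let $L$ be the lists for $\bbG_2$ after step (A). All settings are alive, so $L(y)=B$, which
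contains the violation $\alpha$. Also $\bbG_2\times_L\bbH$ is connected, as shown above. So step
(B) does nothing. I claim that the same is true of step (C).

Let $(u,a,b;z,d)$ be a fork of $L$. Choose $p,q$ with $u\in V(\bbS_p)$ and $z\in V(\bbS_q)$,
taking each of them different from $p_0$ if possible. By 3-consistency there is
$\lambda\in L(t_p)$ compatible with $u\mapsto a$ and $z\mapsto d$, and then there is
$\mu\in L(t_q)$ compatible with $t_p\mapsto\lambda$ and $z\mapsto d$. By
Claim~\ref{clm-lists}(1), $a=\sigma_{p,u}(\lambda)$ and $d=\sigma_{q,z}(\mu)$. One more use
of 3-consistency shows that $\lambda$ and $\mu$ agree on every variable common to the two scopes.
Let $\omega$ send $y$ to $\lambda[4]$ if $p=p_0$, to $\mu[4]$ if $q=p_0$, and to 0 if neither
holds. Then $\{u\mapsto a,z\mapsto d\}\in\calF_\omega$ by Claim~\ref{clm-good}(2).

The same argument applies with $a$ and $b$ exchanged, so Claim~\ref{clm-test} shows that both
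remain in $L_1(u)$ and the test is not abandoned. It also shows that $U\ne V(\bbG_2)$, and
provides a homomorphism $g=g_{\omega,s}|_U$ respecting $L'$. I verify that $g$ is protected.

If $\omega(y)\in Z$, this follows from \eqref{eq-safe}. Otherwise $p$ or $q$ equals $p_0$.
Suppose $p=p_0$. By the choice of $p$, either $u=y$ or $u$ is not a variable. In both cases, every
$\nu\in\Lambda_{p_0}$ with $\sigma_{p_0,u}(\nu)=a$ belongs to $\Lambda_{p_0}^\omega$. If
$v\in V(\bbS_{p_0})$ and $a'\in L'(v)$, then $(a,a')\in L(u,v)$. Choosing
$\nu\in L(t_{p_0})$ compatible with this pair gives $a'\in\sigma_{p_0,v}(\Lambda_{p_0}^\omega)$.
If $q=p_0$, the same conclusion follows from $(d,a')\in L(z,v)$. Since
$\Lambda_w=\Lambda_w^\omega$ for $w\ne p_0$, we have $L'(v)\subseteq\sigma_{w,v}(\Lambda_w^\omega)$ for
all $w$ and all $v\in V(\bbS_w)$. By \eqref{eq-min}, the lists $L'$ contain no violations at all.

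By Claim~\ref{clm-rec}, every test is reported as passed. So step (C) neither changes the lists
nor returns. Step (D) then produces a complete 3-run. The proof of part (2) used only
$3\le k\le K$, so it applies to this run. The subroutine in step (E) therefore receives lists in the
Mal'tsev case which contain no homomorphism, and it rejects.
\end{proof}

\section{Discussion}\label{sec-disc}

The lists for $\bbG_1$, like those in Willard's first example, fall into two components,
so step (B) disposes of that instance. Nothing of this kind helps with $\bbG_2$. There the lists
are connected, all the tests pass, and the last call to the Mal'tsev subroutine has a legitimate
input and gives the right answer for it. The solutions are lost in step (D).

The cause is visible in the proof of Claim~\ref{clm-test}: each test in step (C) covers a bounded
number of gadgets, whereas the equations exclude $y\in Z$ only when all of them are added. Thus a
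value $b$ can pass every test, belong to no solution, and still serve as the reason for
deleting $a$.

Parts (2) and (3) of Theorem~\ref{main} keep $\phi$ fixed, as does the pseudocode in \cite{fkmr}.
The informal explanation in \cite[\S3]{fkmr} also speaks of redefining the operation so that it
avoids a discarded value, in the manner of \cite{fkr}. The theorem does not cover such a variant:
once $\alpha$ has left $L(y)$, a redefined operation need not regard $\beta$ as a violation. The next
section shows that redefining $\phi$ when unary lists shrink does not make the deletion rule safe
either. That result concerns one particular order of deletions. I make no claim about algorithms
which both redefine $\phi$ and choose the order by some further principle.

\section{A further example}\label{sec-further}

Recall the instance $\bbG_3$ from Section~\ref{sec-inst}. It has $O(k)$ vertices and a homomorphism to
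$\bbH$, and its additional variable $y'$ ranges freely over $M$.

\begin{clm}
For every WNU polymorphism $\phi$ of $\bbH$ there is a $k$-run on $\bbG_3$ consisting of three
deletions, with the following properties. The first two deletions change no unary list. After the
third, the lists are in the Mal'tsev case and no homomorphism lies in $\prod_xL(x)$. All of this
remains true if tests are inserted anywhere in the run.
\end{clm}

\begin{proof}
Identify a setting $\omega$ with the pair $(\omega(y),\omega(y'))\in B\times M$. Initially all eight
settings are alive, and by Claim~\ref{clm-test} no test changes this for any setting. Use the forks
\[
(y',\alpha,\beta;y,\alpha),\qquad(y',\alpha,\beta;y,\beta),\qquad(y',\beta,\alpha;c_0,0)
\]
in this order. Each satisfies the condition for a deletion, by Claim~\ref{clm-wnu}(3). The first
deletion affects only the setting $(\alpha,\alpha)$, and the second only $(\beta,\alpha)$. So each
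of the three forks is present when it is needed.

No scope contains both $y$ and $y'$, and each possible value of either variable occurs in one of the
six remaining settings. Hence after two deletions every $\Lambda_p$ is still covered by the sets
$\Lambda_p^\omega$ with $\omega$ alive. By Claim~\ref{clm-lists}, every unary list still equals
$\sigma_{p,v}(\Lambda_p)$.

Since $L(c_0)=\{0\}$, the third deletion removes $\beta$ from $L(y')$. The value $\alpha$ of $y'$ is
no longer compatible with any value of $y$ in $M$, while the settings $(0,\alpha)$ and $(1,\alpha)$
are still alive. Thus $L(y')=\{\alpha\}$ and $L(y)=Z$, and Claim~\ref{clm-hom} shows that no
homomorphism lies in the lists. By Claim~\ref{clm-lists}, each $L(v)$ is the image under
$\sigma_{p,v}$ of $\Lambda_p^{(0,\alpha)}\cup\Lambda_p^{(1,\alpha)}$. This set is cut out of
$\Lambda_p$ by $\lambda[4]\in Z$ if $p=p_0$ and by $\lambda[5]=\alpha$ if $p=p_1$, and it is all of
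$\Lambda_p$ otherwise. So it is closed under $\phi$. Its members differ only in coordinates that lie in
$Z$, so by Claim~\ref{clm-wnu}(2) there are no violations.
\end{proof}

\end{document}
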